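# The Exact Minimax Risk of Distribution Estimation in $\ell_\infty$ under Tail Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far distribution-dependent bounds for $\ell_\infty$ estimation can be improved by any estimator. For classes defined by an upper envelope on the sorted masses, we find the order of the minimax risk at every sample size and confidence level. Under a mild regularity condition we also find its exact asymptotic constant. For the class $\{V^*\le V\}$ studied by Cohen, Kontorovich and Livshitz (2026), the risk has four regimes. Their lower bound $\sqrt{V/n}$ can be raised by a factor as large as $\sqrt{\log n/\log\log n}$, and no further. As $V\to0$ and $nV\to\infty$, the empirical distribution is asymptotically minimax if and only if $nV/\log^2n\to\infty$.

## 1 Introduction

Given $n$ independent draws from a distribution $p$ on a countable alphabet, one would like an estimate $\tilde p$ that is accurate on all symbols at once, as measured by
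$$\|\tilde p-p\|_\infty=\sup_{i\ge1}|\tilde p_i-p_i|.$$
The empirical distribution $\hat p$ (the MLE) has worst-case error of order $n^{-1/2}$, but it does much better when all masses are small. Kontorovich and Painsky (2025) measured the gain by
$$V^*(p)=\sup_{j\ge1}p_j^\downarrow(1-p_j^\downarrow)\log(j+1),$$
where $p^\downarrow$ lists the masses in nonincreasing order. At fixed confidence, they bounded the error of the MLE by a multiple of $\sqrt{V^*(p)/n}+(\log n)/n$.

Cohen, Kontorovich and Livshitz (2026) gave an empirical version of that bound and a finer bound in terms of two functionals $S$ and $M$. They also gave a minimax lower bound of order $\sqrt{V/n}$ over $\{V^*\le V\}$. This leaves open whether the additional terms in the upper bounds are a defect of the MLE or are forced on every estimator. It also leaves open the best constants.

We answer both questions by computing the minimax risk up to a factor $1+o(1)$. Two obstructions determine it. One is the Gaussian noise in the few largest masses. The other is that two symbols of very different mass can produce the same count.

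**Contributions (informal).**

- **The rate under any envelope.** The rate given by $S$ and $M$ is minimax optimal once it is truncated at the largest allowed mass. We also find the optimal dependence on the confidence level.
- **The exact constant.** The minimax risk is asymptotically the expected maximum of a Gaussian term and a deterministic Poisson term. This is the main result.
- **Four regimes for $V^*$.** We evaluate this formula on $\{V^*\le V\}$ and compare it with the exact worst-case risk of the MLE. The MLE is optimal for $nV\gg\log^2n$, and it loses a factor of exactly 2 in a range below that scale.

## 2 Main Results

**Setting.** The sample consists of $n$ i.i.d. draws from a distribution $p$ on $\mathbb N$. Let $N_i$ be the count of symbol $i$, let $\hat p_i=N_i/n$, and put $\Delta_n(p)=\mathbb E\|\hat p-p\|_\infty$. Estimators take values in $[0,1]^{\mathbb N}$. For a class $\mathcal P$, define
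$$R_n(\mathcal P)=\inf_{\tilde p}\sup_{p\in\mathcal P}\mathbb E_p\|\tilde p-p\|_\infty .$$
Let $R_{n,\delta}(\mathcal P)$ be the infimum of all $\tau$ for which some estimator satisfies $\mathbb P_p(\|\tilde p-p\|_\infty>\tau)\le\delta$ on $\mathcal P$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\sim$ means that the ratio tends to 1.

An *envelope* is a nonincreasing sequence $q$ with $0<q_j\le1/j$ and $\sum_jq_j=\infty$. Put
$$\mathcal P(q)=\{p:\ p_j^\downarrow\le q_j\text{ for all }j\},\qquad \mu_j=nq_j .$$
The condition $q_j\le1/j$ costs nothing, since $p_j^\downarrow\le1/j$ always holds. Divergence of the sum allows leftover mass to be spread thinly.

### 2.1 The minimax rate under any envelope

The functionals used by Cohen et al. (2026) are
$$S(q)=\sup_jq_j\log(j+1),\qquad M(q)=\sup_j\frac{\log(j+1)}{\log\left(2+\frac{\log(j+1)}{nq_j}\right)}.$$

**Theorem 2.1 (Minimax rate).** For every envelope $q$, every $n\ge1$ and every $\delta\in(0,1/8]$,
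$$R_n(\mathcal P(q))\asymp q_1\wedge\left(\sqrt{\frac{S(q)}n}+\frac{M(q)}n\right),$$
$$R_{n,\delta}(\mathcal P(q))\asymp q_1\wedge\left(\sqrt{\frac{S(q)+q_1\log(1/\delta)}n}+\frac{M(q)}n\right).$$
For $n\ge2$, the first rate is attained by an estimator that does not depend on $q$.

**Remark.** Theorem 2.4 of Cohen et al. (2026) gives the bound $(\sqrt{S/n}\vee M/n)\log(1/\delta)$. Uniformly under an envelope, it can therefore be improved in exactly two ways. It can be truncated at $q_1$, and the factor $\log(1/\delta)$ can be replaced by an additive term $\sqrt{q_1\log(1/\delta)/n}$.

### 2.2 The exact constant

Let $D(x\|\mu)=x\log(x/\mu)-x+\mu$ be the Poisson divergence, and fix $J\in\mathbb N$. Call $(a,x,b;i,j)$ *admissible* if $0<a\le x\le b$, $i\ge1$, $j>J$, and
$$a\le\mu_j,\quad D(x\|a)\le\log j,\qquad b\le\mu_i,\quad D(x\|b)\le\log i .$$
Informally, one of $j$ symbols with mean count $a$ can rise to $x$, while one of $i$ symbols with mean count $b$ can fall to $x$. With $Z_1,Z_2,\dots$ independent standard Gaussians, define
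$$r_J=\sup_{\text{admissible}}\frac{b-a}2,\qquad \Lambda_J=\mathbb E\Big[r_J\vee\max_{j\le J}\sqrt{\mu_j}\,|Z_j|\Big].$$

**Theorem 2.2 (Exact minimax risk).** Fix $A>0$. Let $q=q^{(n)}$ be envelopes with $q_1\to0$, $nq_1\to\infty$, and $q_j\ge q_1j^{-A}$ for all $j$. Then
$$\lim_{J\to\infty}\ \limsup_{n\to\infty}\left|\frac{nR_n(\mathcal P(q))}{\Lambda_J}-1\right|=0 .$$

**Remark.** The optimal estimator leaves large counts essentially unchanged. It replaces each small count by the midpoint of the means that could plausibly have produced it. This estimator uses $q$, and we do not claim that the exact constant can be attained adaptively.

### 2.3 Minimax risk with a $V^*$ constraint

Write $\mathcal V(V)=\{p:V^*(p)\le V\}$.

**Corollary 2.3.** For all $n\ge2$ and $0<V\le\frac14\log2$,
$$R_n(\mathcal V(V))\asymp V\wedge\left(\sqrt{\frac Vn}+\frac{\log n}{n\log\left(2+\frac{\log^2n}{nV}\right)}\right).$$

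**Remark.** Proposition 4.1 of Cohen et al. (2026) states the lower bound $c\sqrt{V/n}$ on this range. Its proof needs $nV\gtrsim1$, and the corollary shows that the statement fails as $nV\to0$. For $1\ll nV\ll\log^2n$, the bound holds but is not tight. The largest gap has order $\sqrt{\log n/\log\log n}$ and occurs at $nV\asymp\log n/\log\log n$.

To state the constants, put
$$\zeta=\sup_{j\ge1}\frac{|Z_j|}{\sqrt{\log(j+1)}} .$$
Gaussian tail bounds and the Borel–Cantelli lemmas show that $\zeta$ is integrable and has essential infimum $\sqrt2$. For $\alpha>0$, define $\alpha<x_\alpha<b_\alpha$ by
$$D(x_\alpha\|\alpha)=1,\qquad b_\alpha D(x_\alpha\|b_\alpha)=\alpha,$$
and set
$$\rho(\alpha)=\frac{b_\alpha-\alpha}{2\sqrt\alpha},\qquad\bar\rho(\alpha)=\frac{x_\alpha-\alpha}{\sqrt\alpha}.$$

**Theorem 2.4 (Exact risk under a $V^*$ constraint).** Suppose $V\to0$ and $nV\to\infty$, and put $\alpha=nV/\log^2n$. Then
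$$R_n(\mathcal V(V))\sim\min\left\{\frac V{2\log2},\ \sqrt{\frac Vn}\;\mathbb E[\zeta\vee\rho(\alpha)]\right\},\tag{1}$$
$$\sup_{p\in\mathcal V(V)}\Delta_n(p)\sim\sqrt{\frac Vn}\;\mathbb E[\zeta\vee\bar\rho(\alpha)].\tag{2}$$
In particular, the MLE is asymptotically minimax if and only if $nV/\log^2n\to\infty$.

With $\lambda_n=\log2\cdot\log n/\log\log n$, the theorem and Lemma A.5 give four regimes.

| Range | Asymptotic minimax risk | Limiting ratio of (2) to (1) |
|---|---|---|
| $1\ll nV\le\lambda_n$ | $\dfrac V{2\log2}$ | at least 2 |
| $\lambda_n\le nV\ll\log^2n$ | $\dfrac{\log n}{2n\log(\log^2n/(nV))}$ | 2 |
| $nV\sim\alpha_0\log^2n$ | $\sqrt{V/n}\;\mathbb E[\zeta\vee\rho(\alpha_0)]$ | strictly between 1 and 2 |
| $nV\gg\log^2n$ | $\sqrt{V/n}\;\mathbb E\zeta$ | 1 |

**Remark.** In the second regime, a count $x\approx\log n/\log(1/\alpha)$ may come from a symbol with mean near $x$, or from one of many symbols with mean $o(x)$. The best reply is $x/2$, whereas the MLE replies $x$.

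Theorem 2.2 also gives a sharp threshold when only the largest mass is constrained.

**Corollary 2.5.** Fix $\beta>0$ and let $v=\beta(\log n)/n$. If $\beta\le1$, put $a_\beta=0$. Otherwise define $0<a_\beta<y<\beta$ by $D(y\|\beta)=D(y\|a_\beta)=1$. Then
$$R_n(\{p:p_1^\downarrow\le v\})\sim\frac{\beta-a_\beta}2\cdot\frac{\log n}n .$$
Thus guessing $v/2$ for every symbol is asymptotically minimax exactly when $\beta\le1$.

## 3 Related Work

Kontorovich and Painsky (2025) proved an asymptotic lower bound of order $\sqrt{V^*/n}$ for the MLE. For arbitrary estimators they proved one of order $\log n/(n\log\log n)$, stated without a constraint on $V^*$. They left the dependence on $\delta$ open. The order of the empirical mean's error comes from the local Glivenko–Cantelli theory of Cohen and Kontorovich (2023) and Blanchard and Voráček (2024). For product measures, Cohen, Kontorovich and Weiss (2025) obtained minimax lower bounds, up to a logarithmic factor, by applying Fano's inequality to a single raised coordinate. Theorem 2.1 combines these known techniques. The exact constants require a different estimator and a different prior.

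The closest sharp-constant result that we know is due to Kotekal, Chhor and Gao (2024), who study sup-norm goodness-of-fit *testing* for counts. Their separation is governed by the one-sided Poisson deviation called $\psi$ below. In estimation, $\psi$ governs the MLE, while the minimax risk depends on the two-sided quantity $r_J$. Deriving exact sup-norm constants from a deterministic recovery problem goes back to Korostelev (1993) and Donoho (1994) in Gaussian models. The uniform prior on subsets of fixed size is familiar from variable selection (Butucea et al., 2023).

## 4 Proofs

Auxiliary lemmas are in Appendix A. Let $\psi(\mu,\ell)$ be the solution $z\ge0$ of $D(\mu+z\|\mu)=\ell$. By Lemma A.1(b),
$$\Psi:=\sup_j\psi(\mu_j,\log(j+1))\asymp\sqrt{nS(q)}+M(q).$$

For $0<a\le x\le b$ and $t\in[0,1]$, put $x_t=a+t(x-a)$ and $b_t=a+t(b-a)$. We call this *contraction by $t$*. Joint convexity of $D$ gives
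$$D(x_t\|a)\le tD(x\|a),\qquad D(x_t\|b_t)\le tD(x\|b).\tag{3}$$

In upper bounds, we index the symbols of positive mass in nonincreasing order of mass and write $U_J=\max_{j\le J}|N_j-np_j|$. In lower bounds, we prescribe masses on $\{1,\dots,j\}$ and then *complete* the vector. This means spreading the remaining mass in proportion to a fixed probability vector $f\le q$ supported beyond $j$. Such an $f$ exists because $\sum q_l=\infty$.

### 4.1 Proof of Theorem 2.1

**Upper bounds.** Lemma A.1(c), a union bound and subadditivity of $\psi(\mu,\cdot)$ give
$$\mathbb P\big(n\|\hat p-p\|_\infty>2\Psi+\psi(\mu_1,\ell)\big)\le2e^{-\ell}\sum_j(j+1)^{-2}\le2e^{-\ell}.\tag{4}$$
The scaled error of the truncated MLE,
$$W=\sup_l|(N_l\wedge\mu_1)-np_l|,$$
is at most $\mu_1\wedge n\|\hat p-p\|_\infty$. Also $\mu_1\wedge\psi(\mu_1,\ell)\lesssim\sqrt{\mu_1\ell}$. Taking $\ell=\log(2/\delta)$ proves the upper bound on $R_{n,\delta}$.

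For $\ell\ge\log2$, concavity gives $\psi(\mu_1,\ell)\le\Psi\ell/\log2$. Integrating (4) therefore yields $n\Delta_n(p)\lesssim\Psi$ and
$$(\mathbb EW^2)^{1/2}\lesssim\mu_1\wedge\Psi.\tag{5}$$

To avoid using $q$, let $\hat p'$ and $\hat p''$ be the empirical distributions of the two halves of the sample. Let $I$ maximize $\hat p'_i$, and output $\hat p_l\wedge\hat p''_I$ for each $l$. Since $\mathbb E\hat p''_I\le q_1$, the risk is at most $2q_1$. Since
$$\hat p''_I\ge p_1^\downarrow-2\|\hat p'-p\|_\infty-\|\hat p''-p\|_\infty,$$
the risk is also $\lesssim\Psi/n$.

**Lower bounds.** Fix $j\ge1$ and $\ell>0$. Put $a=q_j/4$ and $\tau=(\mu_1\wedge\psi(\mu_j,\ell))/(12n)$. Let $p^{(0)}$ give mass $a$ to each of $1,\dots,j$. Let $p^{(l)}$ do the same, except that symbol $l$ gets $a+\tau$. After completion, all these vectors lie in $\mathcal P(q)$.

Put $d=1-ja\ge3/4$. Lemma A.1(a) and $a+\tau\le1/2$ give
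$$\mathrm{KL}(p^{(l)}\|p^{(0)})=D(a+\tau\|a)+D(d-\tau\|d)\le3D(a+\tau\|a).$$
Since $n\tau\le\psi(\mu_j/4,\ell/12)$, the divergence for $n$ observations is at most $\ell/4$. The hypotheses are $\tau$-separated. We now use two standard testing bounds (Tsybakov, 2009, Chapter 2).

For $j\ge4$ and $\ell=\log j$, Fano's inequality forces an error of at least $\tau/2$ with probability at least
$$1-\frac{\ell/4+\log2}{\log j}\ge\frac14 .$$
For $j=1$ and $\ell=\log(1/\delta)$, the Bretagnolle–Huber inequality forces such an error with probability at least $e^{-\ell/4}/4>\delta$. The latter case also covers the terms $j\le3$ of $\Psi$. Hence
$$nR_{n,\delta}\gtrsim\mu_1\wedge\big(\Psi+\sqrt{\mu_1\log(1/\delta)}\big).$$
Finally, $R_n\ge R_{n,1/8}/8$ by Markov's inequality. ∎

### 4.2 Proof of Theorem 2.2

Fix a small $\varepsilon>0$, and put $k=\lceil1/\varepsilon\rceil$ and $t=1-\varepsilon$. Let $\bar\Phi$ be the standard Gaussian upper tail. Choose an integer $K$ so large that
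$$2\sum_{j\ge1}(j\vee K)^{-1-\varepsilon}\le\varepsilon^2\tag{6}$$
and, for all $l\ge K$,
$$\mathbb P\Big(\mathrm{Bin}\big(\lfloor l/(2k)\rfloor,\tfrac12\bar\Phi(\sqrt{2t\log l})\big)<k\Big)\le\varepsilon.\tag{7}$$
This is possible because the binomial mean is $l^{\varepsilon-o(1)}$.

Fix any $J$ with $\log J\ge20K^{A+1}/\varepsilon^3$, and let $n\to\infty$. Write
$$r=r_J,\quad\Lambda=\Lambda_J,\quad s=r\vee\sqrt{\mu_1},\quad m=\frac{5s^2}{\log J}\le\frac{\varepsilon^3s^2}{4K^{A+1}}.\tag{8}$$
Then $s\to\infty$ and $s\le2\Lambda$. For $0<\theta\le\mu_1$, let $\nu(\theta)=\max\{j:\mu_j\ge\theta\}$.

We first show that, for large $n$,
$$\mu_{J+1}\le4s^2/\log J.\tag{9}$$
If not, take $b=\mu_{J+1}$, $a=x=b-\sqrt{b\log J}>0$ and $i=j=J+1$. This is admissible by Lemma A.1(a), and it gives $r>s$, a contradiction. By (9), any quantity bounded by $\mu_{J+1}+O(s)$ is eventually at most $m$.

**Upper bound: plausible means.** For $y\in[0,\mu_1]$, define
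$$\mathcal I(y)=\{\theta\in(0,\mu_1]:\ D(y\|\theta)\le(1+\varepsilon)\log(\nu(\theta)\vee K)\}.$$
The closure of $\mathcal I(y)$ contains $y$. Call $y$ *low* if $\mathcal I(y)$ meets $(0,\mu_{J+1}]$. We claim that for low $y$, the diameter of $\mathcal I(y)$ is at most $2r'$, where $r'=r+2\varepsilon s$.

It suffices to consider $a\le b$ in $\mathcal I(y)$ with $a\le\mu_{J+1}$. Let $x$ be the point of $[a,b]$ nearest to $y$. Replacing $y$ by $x$ increases neither divergence. Put $j=\nu(a)>J\ge K$ and $i=\nu(b)$.

If $i\ge K$, contraction by $1/(1+\varepsilon)$ gives an admissible tuple, so $b-a\le2(1+\varepsilon)r$.

If $i<K$, the same contraction applied to $(a,x,x)$ gives $x-a\le2(1+\varepsilon)r$. Lemma A.1(a) gives $(b-x)^2\le4b\log K$. Since $b\le\mu_1\le s^2$, we obtain $b\le\mu_{J+1}+O(s)\le m$. Then (8) gives $b-x\le\varepsilon s$. This proves the claim.

**Upper bound: the estimator.** Let $y_l=N_l\wedge\mu_1$ and define
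$$n\tilde p_l=\begin{cases}\frac12\big(\inf\mathcal I(y_l)+\sup\mathcal I(y_l)\big)&\text{if }y_l\text{ is low},\\ y_l&\text{otherwise.}\end{cases}$$
We always have $|n\tilde p_l-y_l|\le r'$. Thus $n\|\tilde p-p\|_\infty\le r'+W$, and symbols of mass zero have scaled error at most $r'$.

Let $\mathcal E$ be the event that $np_j\in\mathcal I(y_j)$ whenever $p_j>0$. We have $\nu(np_j)\ge j$ and $D(y_j\|np_j)\le D(N_j\|np_j)$. So Lemma A.1(c) and (6) give $\mathbb P(\mathcal E^c)\le\varepsilon^2$.

On $\mathcal E$, every $y_j$ with $j>J$ is low, and every symbol with a low count has scaled error at most $r'$. Therefore
$$n\|\tilde p-p\|_\infty\le r'\vee U_J\quad\text{on }\mathcal E.\tag{10}$$
Apply Lemma A.3 to (10). On $\mathcal E^c$, use Cauchy–Schwarz, (5) and Theorem 2.1. With a universal constant $C$, this gives
$$nR_n\le\Lambda+4\varepsilon s+o(s)+C\varepsilon\,nR_n.\tag{11}$$

**Lower bound: two means that can be confused.** Suppose first that $r>3\varepsilon s$. Choose an admissible tuple with $b-a\ge2r-\varepsilon s$. We may take $i=\nu(b)$ and $j=\nu(a)$, so that $i\le j$. By (9), $b\le m$. Contract by $t$ and set
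$$y=\lfloor x_t\rfloor,\qquad b'=b_t-2\varepsilon s,\qquad\gamma=\frac{b'-a}2 .$$
Then $0<r-3\varepsilon s\le\gamma\le r$. Lemma A.2 and (3) give
$$\mathbb P(\mathrm{Poi}(a)\ge y)\ge\bar\Phi(\sqrt{2t\log j}),\qquad\mathbb P(\mathrm{Poi}(b_t)\le y+1)\ge\bar\Phi(\sqrt{2t\log i}).$$
Put $j'=\lfloor j/(2k)\rfloor$. By (7), with probability at least $1-\varepsilon$, at least $k$ out of $j'$ independent $\mathrm{Poi}(a)$ variables are at least $y$.

We next choose $i'$ so that, with probability at least $1-\varepsilon$, one of $i'$ independent $\mathrm{Poi}(b')$ variables is at most $y$.

*Case 1: $i\ge K$.* Write $\mathrm{Poi}(b_t)$ as the sum of $Y\sim\mathrm{Poi}(b')$ and an independent $\mathrm{Poi}(2\varepsilon s)$ variable. Then
$$\mathbb P(\mathrm{Poi}(b_t)\le y+1)\le\mathbb P(Y\le y)+e^{-2\varepsilon s}\,\mathbb P(Y=y+1)\le(1+me^{-2\varepsilon s})\,\mathbb P(Y\le y).$$
The last factor is eventually at most 2. By (7), we can take $i'=\lfloor i/(2k)\rfloor$.

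*Case 2: $i<K$.* Now $b-x\le\sqrt{2m\log K}\le\varepsilon s$, so $b'\le x_t-\varepsilon s$. Chebyshev's inequality gives $\mathbb P(\mathrm{Poi}(b')>y)\le m/(\varepsilon s)^2\le\varepsilon$, and we take $i'=1$. In this case $\mu_K<b\le m$, so the regularity assumption and (8) give
$$\mu_1\le K^A\mu_K\le\varepsilon^2s^2.\tag{12}$$

**Lower bound: fitting both obstructions under the envelope.** For each realization of the $Z_l$, deleting one residue class of indices modulo $k$ leaves the maximum defining $\Lambda$ unchanged for at least $k-1$ of the $k$ classes. Hence some class $\mathcal C$ can be deleted at a cost of at most $\Lambda/k$ in expectation.

Let $H=\{1,\dots,J\}\setminus\mathcal C$, and let $B$ consist of the first $i'+j'$ elements of $\mathcal C$. In Case 2, replace the first element of $B$ by 1 and remove 1 from $H$. Using (12) in Case 2, we get
$$\mathbb E\Big[r\vee\max_{l\in H}\sqrt{\mu_l}|Z_l|\Big]\ge(1-\varepsilon)\Lambda-\varepsilon s.\tag{13}$$
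The sets $H$ and $B$ are disjoint subsets of $\{1,\dots,j\}$, and the first $i'$ elements of $B$ are at most $i$.

Put $n'=(1+\varepsilon)n$. For $u\in\mathbb R^H$ and $T\subset B$ with $|T|=i'$, define
$$n'p_l^{u,T}=\begin{cases}\mu_l+u_l\sqrt{\mu_l}&l\in H,\\ b'&l\in T,\\ a&l\in B\setminus T.\end{cases}$$
Give mass zero to the other indices up to $j$, and complete the vector.

Fix $u$ and let $n$ be large. Since $\mu_l\to\infty$ on $H$, the masses there lie in $[0,q_l]$. The prescribed masses sum to at most $1/k+o(1)\le1/2$. After a permutation of $B$, the vector is coordinatewise at most $q$. Thus $p^{u,T}\in\mathcal P(q)$.

**Lower bound: the set $T$ cannot be recovered.** Draw a sample of size $\mathrm{Poi}(n')$. Apply a given estimator to its first $n$ observations, and output zero if there are fewer. This changes the risk by $o(1/n)$. The counts $Y_l$ are now independent Poisson variables with means $n'p_l^{u,T}$.

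Let $T$ be uniform. For fixed $u$, its posterior is proportional to $(b'/a)^{\sum_{l\in T}Y_l}$. With probability at least $1-2\varepsilon$, some count in $T$ is at most $y$ and at least $k$ counts in $B\setminus T$ are at least $y$. Swapping these indices produces $k$ other sets, each at least as likely as $T$. The true set then has posterior probability at most $\varepsilon$.

For any guess of $T$, the probability that it is correct and has posterior probability at most $\varepsilon$ is at most $\varepsilon$. So every guess succeeds with probability at most $3\varepsilon$.

Let $e_H$ and $e_B$ be $n'$ times the estimator's largest error on $H$ and on $B$. If $e_B<\gamma$, rounding recovers $T$. Hence $\mathbb P_u(e_B<\gamma)\le3\varepsilon$, and
$$\mathbb E_u[e_H\vee e_B]\ge\mathbb E_u[e_H\vee\gamma]-3\varepsilon\gamma\ge\mathbb E_u[e_H\vee r]-6\varepsilon s.\tag{14}$$
If instead $r\le3\varepsilon s$, take $j=J$, $H=\{1,\dots,J\}$ and $B=\emptyset$. Then (13) and (14) hold trivially.

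**Lower bound: the Gaussian term.** Pass to a subsequence on which $H$ is constant and the ratios $r/s$ and $\sqrt{\mu_l}/s$, $l\in H$, converge. The parameter $u$ affects only the counts in $H$ and the total count beyond $j$. The latter is Poisson with mean at least $n/2$, and $u$ shifts that mean by $O(\sqrt{\mu_1})=o(\sqrt n)$. The log likelihood ratio of $u$ against $0$ is therefore
$$\sum_{l\in H}\left(u_l\frac{Y_l-\mu_l}{\sqrt{\mu_l}}-\frac{u_l^2}2\right)+o_P(1).$$
Also $e_H=\max_{l\in H}\sqrt{\mu_l}\,|\hat u_l-u_l|$, where $\hat u_l=(n'\tilde p_l-\mu_l)/\sqrt{\mu_l}$.

The loss $(e_H\vee r)/s$ is at least $1-o(1)$ times the same loss with the limiting coefficients, which is convex and symmetric in $\hat u-u$. Lemma A.4, (13) and (14) now give
$$(1+\varepsilon)nR_n\ge(1-\varepsilon)\Lambda-7\varepsilon s-o(s).$$
Combine this with (11) and $s\le2\Lambda$. Both bounds hold for all sufficiently large $J$, and $\varepsilon$ was arbitrary. ∎

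### 4.3 Proof of Corollary 2.3

In this subsection and the next, put $L=\log n$, $\lambda=nV$, $\alpha=\lambda/L^2$ and
$$q_j^V=\frac V{\log(j+1)}\wedge\frac1j .$$
Since $jq_j^V$ is nondecreasing, $q^V$ is an envelope that satisfies the regularity condition with $A=1$. Clearly $\mathcal P(q^V)\subset\mathcal V(V)$. The first lemma controls the rest of $\mathcal V(V)$.

**Lemma 4.1.** Let $n\ge2$, $V\le1/48$ and $V'=V/(1-3V)$. Let $\mathcal H=\{p\in\mathcal V(V):p_1^\downarrow>1/2\}$. Then $\mathcal V(V)\subset\mathcal P(q^{V'})\cup\mathcal H$, and
$$R_n(\mathcal V(V))\le\max\Big\{R_n(\mathcal P(q^{V'})),\ \sup_{\mathcal H}\Delta_n\Big\}+192V2^{-n}.$$
Moreover, $\sup_{\mathcal H}\Delta_n\lesssim V\wedge\sqrt{V/n}$. If $nV\to\infty$, then $\sup_{\mathcal H}\Delta_n\le(\mathbb E\zeta+o(1))\sqrt{V/n}$.

*Proof.* The constraint at $j=1$ gives $p_1\wedge(1-p_1)\le3V$, which implies the inclusion.

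Use the MLE if some count exceeds $n/2$, and a near-minimax estimator for $\mathcal P(q^{V'})$ otherwise. Outside $\mathcal H$, the first event has probability at most $2^n\sum_lp_l^{\lfloor n/2\rfloor+1}$. Inside $\mathcal H$, its complement has probability at most $2^n(3V)^{\lceil n/2\rceil}$. Both are at most $2^n(3V)^{\lfloor n/2\rfloor}\le192V2^{-n}$.

For $p\in\mathcal H$, we have $\|\hat p-p\|_\infty\le(1-\hat p_1)+(1-p_1)$ and $\mathbb E\|\hat p-p\|_2^2\le6V/n$. These give the first bound on $\Delta_n$. For the second, note that
$$\mathbb E\sup_{j>J}|N_j-np_j|^4\le\sum_{j>J}\big(3(np_j)^2+np_j\big)\le\frac{27\lambda^2}J+3\lambda .$$
Apply Lemma A.3 to the first $J$ coordinates with $\sigma_j^2=\lambda/\log(j+1)$, and let $J\to\infty$. ∎

**Lemma 4.2.** For $q=q^V$, $n\ge2$, $J\ge1$ and $0<\varepsilon\le1$,
$$\sup_j\psi(\mu_j,\log j)\le(1+\varepsilon)\sqrt\lambda\,\bar\rho(\alpha)+\frac4\varepsilon,\qquad r_J\le(1+\varepsilon)\sqrt\lambda\,\rho(\alpha)+\frac2\varepsilon .$$

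*Proof.* Consider $j\ge2$ and $0<a\le x\le b$ with $a\le\mu_j$, $D(x\|a)\le\log j$ and $bD(x\|b)\le\lambda$. This covers all admissible tuples. It also covers $a=\mu_j$ and $x=b=a+\psi(\mu_j,\log j)$.

If $j\le n$, apply Lemma A.5(c) with $\ell=\log j$. Since $\rho$ and $\bar\rho$ are nonincreasing, we get $x-a\le\sqrt\lambda\bar\rho(\alpha)$ and $b-a\le2\sqrt\lambda\rho(\alpha)$.

If $n<j\le n^{1+\varepsilon}$, contract by $1/(1+\varepsilon)$ and use $\ell=L$. The same bounds follow with a factor $1+\varepsilon$.

If $j>n^{1+\varepsilon}$, then $a\le n/j\le j^{-\varepsilon/2}$. Lemma A.1(a) gives $x-a\le4/\varepsilon$ and $b-x\le\sqrt{2\lambda}$. This suffices because $\rho\ge\sqrt2$. ∎

*Proof of Corollary 2.3.* Put $\psi_*=\psi(\lambda/L,L)=\sqrt\lambda\bar\rho(\alpha)$. By Lemma A.1(b), the claimed rate has order $(\lambda\wedge\psi_*)/n$.

For $q^V$ we have $\mu_1=\lambda/\log2\le2\mu_2$, so $\Psi\le2\sup_j\psi(\mu_j,\log j)$. Lemma 4.2 gives $\Psi\lesssim\psi_*+1$. Since $\lambda\wedge1\le\sqrt\lambda\le\psi_*$, it follows that $\mu_1\wedge\Psi\lesssim\lambda\wedge\psi_*$.

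Conversely, if $\lambda\ge L^2$, the term $j=1$ gives $\Psi\ge\sqrt{2\lambda}\gtrsim\psi_*$. If $\lambda<L^2$, take $j=\lfloor\sqrt n\rfloor$. Then $\mu_j\ge\lambda/L$ and $\log(j+1)\ge L/2$, so $\Psi\ge\psi_*/2$.

Theorem 2.1 gives the lower bound and, with Lemma 4.1, the upper bound for $V\le1/48$. For larger $V$, use $\Delta_n\le n^{-1/2}$. ∎

### 4.4 Proof of Theorem 2.4

By passing to subsequences, we may assume that $\alpha$ converges in $[0,\infty]$. Replacing $V$ by $V'$ increases the right sides of (1) and (2) by a factor of at most $1+o(1)$. By Lemma 4.1, it therefore suffices to prove both formulas for $\mathcal P(q^V)$.

**Evaluating $r_J$.** Lemma 4.2 and $r_J\le\mu_1/2$ give
$$r_J\le(1+o(1))\min\{\mu_1/2,\ \sqrt\lambda\rho(\alpha)\}.\tag{15}$$
We show that this is an asymptotic equality when $\alpha$ is bounded. Fix a small $\varepsilon>0$ and take
$$(a,x,b)=L\cdot(\alpha,x_\alpha,b_\alpha),\qquad j=\lfloor n^{1-\varepsilon}\rfloor,\qquad t=1-2\varepsilon.\tag{16}$$
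Then $b=O(L)$. For large $n$ we have $a\le\mu_j$ and $D(x_t\|a)\le tL\le\log j$.

Suppose that $\alpha$ has a positive limit. Then $\ell=D(x\|b)=\lambda/b$ tends to infinity and is at most $L$. The index $i=\lceil e^{t\ell}\rceil$ eventually satisfies $\log(i+1)\le\ell$ and $i\le j$, so $b\le\mu_i$. Thus $(a,x_t,b_t;i,j)$ is admissible, and $r_J\ge t\sqrt\lambda\rho(\alpha)$.

Suppose that $\alpha\to0$, and put $x'=x_t\wedge\mu_1$. The tuple $(a,x',x';1,j)$ is admissible, so
$$2r_J\ge\min\{\mu_1-a,\ t\sqrt\lambda\bar\rho(\alpha)\}.$$
Here $a=o(\mu_1)$ and $\bar\rho(\alpha)\sim2\rho(\alpha)$. Letting $\varepsilon\to0$ gives equality in (15) in both cases.

**The minimax risk.** The variables $\max_{j\le J}|Z_j|/\sqrt{\log(j+1)}$ converge to $\zeta$ in $L^1$. Theorem 2.2 therefore gives
$$nR_n\sim\sqrt\lambda\;\mathbb E\left[\zeta\vee\left(\frac{\sqrt\lambda}{2\log2}\wedge\rho(\alpha)\right)\right].$$
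When $\alpha\to\infty$, the inequality (15) is enough for this conclusion, because $\rho(\alpha)\to\sqrt2\le\zeta$. The function $c\mapsto\mathbb E[\zeta\vee c]$ is nondecreasing and is asymptotic to $c$ at infinity. Since $\lambda\to\infty$, (1) follows.

**The MLE: upper bound.** Let $\Psi'=\sup_j\psi(\mu_j,\log j)$. For $z>1$, Lemma A.1 gives
$$\mathbb P\Big(\sup_{j>J}|N_j-np_j|>z\Psi'\Big)\le2\sum_{j>J}j^{-z}.$$
For large $J$, the expected excess of this supremum over $(1+\varepsilon)\Psi'$ is thus at most $\varepsilon\Psi'$. Lemmas 4.2 and A.3 give the upper bound in (2).

**The MLE: lower bound.** If $\alpha\to\infty$, the lower bound follows from (1). Otherwise use (16). Let $p_l=q_l^V$ for $l\le J$ and $p_l=a/n$ for $J<l\le j$, and complete the vector.

By Lemma A.2, each count with $J<l\le j$ reaches $\lfloor x_t\rfloor$ with probability at least $n^{-t-o(1)}$. Multinomial counts are negatively associated (Dubhashi and Ranjan, 1998), so the probability that none does is at most $\exp(-n^{\varepsilon-o(1)})$. With probability tending to one, therefore,
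$$n\|\hat p-p\|_\infty\ge U_J\vee\big(t\sqrt\lambda\bar\rho(\alpha)-1\big).$$
Apply the equality case of Lemma A.3, and then let $J\to\infty$ and $\varepsilon\to0$. This proves (2). The last assertion of the theorem follows from Lemma A.5(a,b), since $\zeta$ has essential infimum $\sqrt2$. ∎

**Remark.** Formula (1) also holds if estimators must output probability distributions. Replace the estimator of Section 4.2 by $\tilde p\wedge\hat p$, and spread the missing mass arbitrarily thinly. The only new errors are downward deviations of the MLE. For $j\le J$, these are already included in (10). For $j>J$, we have $\mathbb P(np_j-N_j>z\sqrt{2\lambda})\le(j+1)^{-z^2}$. In the limit they add only the constant $\sqrt2$ to the maximum, and $\zeta\ge\sqrt2$.

### 4.5 Proof of Corollary 2.5

Take $q_j=v\wedge1/j$ and $L=\log n$. Let $\omega$ be the supremum of $b-a$ over $0<a\le x\le b\le\beta$ with $D(x\|a)\vee D(x\|b)\le1$. Translating all three points upward does not increase either divergence. So we may take $b=\beta$, which gives $\omega=\beta-a_\beta>0$.

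Taking $i=j=\lfloor1/v\rfloor$ and contracting gives $2r_J\ge(1-o(1))\omega L$. Conversely, consider an admissible tuple with $b\ge1$, so that $i\le n$. If $j\le n^{1+\varepsilon}$, contraction gives $b-a\le(1+\varepsilon)\omega L$. Otherwise $x-a\le4/\varepsilon$ as in Lemma 4.2, and $b-x\le\omega L$.

Hence $r_J\sim\omega L/2$. The Gaussian term has mean $O(\sqrt L)$, so Theorem 2.2 gives the result. ∎

## A Auxiliary Lemmas

**Lemma A.1 (Poisson divergence).**

(a) For $x,z\ge0$ and $\mu>0$,
$$\frac{(x-\mu)^2}{2(x\vee\mu)}\le D(x\|\mu)\le\frac{(x-\mu)^2}\mu,\qquad\frac z2\log\Big(1+\frac z\mu\Big)\le D(\mu+z\|\mu)\le z\log\Big(1+\frac z\mu\Big).$$

(b) The function $\psi$ is increasing in both arguments, concave in $\ell$, and homogeneous of degree one. It satisfies
$$\sqrt{2\mu\ell}\le\psi(\mu,\ell)\asymp\sqrt{\mu\ell}+\frac\ell{\log(2+\ell/\mu)}.$$

(c) If $N$ is binomial with mean $\theta>0$, then $D(N\|\theta)\le\ell$ with probability at least $1-2e^{-\ell}$. On that event, $|N-\theta|\le\psi(\theta,\ell)$.

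*Proof.* Parts (a) and (b) follow from $\log w\le w-1$ and the identities
$$D(x\|\mu)=\int_\mu^x\frac{x-w}w\,dw,\qquad D(\mu+z\|\mu)=\int_0^z\log\Big(1+\frac w\mu\Big)dw.$$
For the order of $\psi$, invert the second pair of bounds in (a) separately for $\ell\le\mu$ and $\ell>\mu$. Part (c) is Chernoff's bound, since the binomial moment generating function is at most the Poisson one. For $N<\theta$, use $\theta-N\le\sqrt{2\theta\ell}$. ∎

**Lemma A.2 (Anti-concentration; Zubkov and Serov, 2013).** Let $N\sim\mathrm{Bin}(n,\theta/n)$ with $0<\theta<n$, and put $d(z)=D(z\|\theta)+D(n-z\|n-\theta)$. For integers $0\le y<n$,
$$\mathbb P(N\ge y)\ge\bar\Phi\big(\sqrt{2d(y\vee\theta)}\big),\qquad\mathbb P(N\le y)\ge\bar\Phi\big(\sqrt{2d(y\wedge\theta)}\big).$$
Letting $n\to\infty$ gives the same bounds for $\mathrm{Poi}(\theta)$, with $d(z)=D(z\|\theta)$.

**Lemma A.3 (The largest masses).** Fix $J$. Let $s\to\infty$, $r\ge0$ and $0\le\sigma_j=O(s)$ depend on $n$. Uniformly over distributions with $np_j(1-p_j)\le\sigma_j^2$ for $j\le J$,
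$$\mathbb E[r\vee U_J]\le\mathbb E\Big[r\vee\max_{j\le J}\sigma_j|Z_j|\Big]+o(s).$$
Equality holds up to $o(s)$ if $np_j=\sigma_j^2$ and $p_j\to0$ for $j\le J$.

*Proof.* Take any sequence of such distributions. Pass to a subsequence on which $\sigma_j/s$ and the covariance of $((N_j-np_j)/s)_{j\le J}$ converge, and $r/s$ converges in $[0,\infty]$. By Lindeberg's theorem, the vector has a centered Gaussian limit $\Gamma$. Bounded second moments give convergence of $\mathbb E(U_J-r)_+/s$.

The bound now follows from the inequality of Šidák (1967), $\mathbb P(\max_j|\Gamma_j|\le z)\ge\prod_j\mathbb P(|\Gamma_j|\le z)$. In the equality case, the coordinates of $\Gamma$ are independent with variances $\lim\sigma_j^2/s^2$. ∎

**Lemma A.4 (Hájek–Le Cam; van der Vaart and Wellner, 1996, Theorem 3.11.5).** Suppose that for each $u\in\mathbb R^d$, under $P_{n,0}$,
$$\log\frac{dP_{n,u}}{dP_{n,0}}=u^\top\Xi_n-\frac{|u|^2}2+o_P(1),\qquad\Xi_n\Rightarrow Z\sim N(0,I_d).$$
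Then for all estimators $\hat u_n$ and every nonnegative symmetric convex function $w$ on $\mathbb R^d$,
$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{u\in F}\mathbb E_u\,w(\hat u_n-u)\ge\mathbb E\,w(Z).$$

**Lemma A.5 (The functions $\rho$ and $\bar\rho$).**

(a) Both functions are continuous and nonincreasing, and $\bar\rho/2<\rho<\bar\rho$.

(b) Both tend to $\sqrt2$ as $\alpha\to\infty$. As $\alpha\to0$, we have $2\rho(\alpha)\sim\bar\rho(\alpha)\sim1/(\sqrt\alpha\log(1/\alpha))$.

(c) Let $\lambda,\ell>0$ and $0<a\le x\le b$. If $a\le\lambda/\ell$, $D(x\|a)\le\ell$ and $bD(x\|b)\le\lambda$, then
$$x-a\le\sqrt\lambda\,\bar\rho(\lambda/\ell^2),\qquad b-a\le2\sqrt\lambda\,\rho(\lambda/\ell^2).$$

*Proof.* Put $G(z)=z(z-1-\log z)$ and $g(z)=G(z)/(z-1)^2$. We have $G(1)=G'(1)=0$, and $G''(z)=2-1/z$ is increasing. Hence $g$ is strictly increasing, with $g(1)=1/2$. Also
$$\theta D(x\|\theta)=x^2G(\theta/x)=(\theta-x)^2g(\theta/x).\tag{17}$$

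Let $u=\alpha/x_\alpha<1<w=b_\alpha/x_\alpha$. Then $x_\alpha=1/(u-1-\log u)$, so $\alpha=ux_\alpha$ increases from 0 to $\infty$ as $u$ runs over $(0,1)$. By (17), $G(u)=G(w)$ and
$$\bar\rho=g(u)^{-1/2},\qquad2\rho=g(u)^{-1/2}+g(w)^{-1/2}=\frac{w-u}{\sqrt{G(u)}} .$$
Since $g(u)<1/2<g(w)$, these formulas give (b) and all of (a) except the monotonicity of $\rho$.

For that, note that $dw/du=G'(u)/G'(w)$. Where $G'(u)\ge0$, both $g(u)^{-1/2}$ and $g(w)^{-1/2}$ have nonpositive derivative in $u$. Where $G'(u)<0$, differentiation gives
$$\frac{d(2\rho)}{du}=\frac{G'(u)}{2G(u)^{3/2}}\left(\frac{h(u)}{G'(u)}-\frac{h(w)}{G'(w)}\right),$$
where $h(z)=(z-1)G'(z)-2G(z)=(z+1)\log z-2(z-1)$.

We have $h(1)=h'(1)=0$ and $h''(z)=(z-1)/z^2\le z-1$. Thus $h(z)\le(z-1)^3/6$ for all $z>0$. Moreover, $G'(z)=2(z-1)-\log z\ge z-1$. Together with $g(u)<1/2<g(w)$, these give
$$\frac{h(w)}{G'(w)}\le\frac{(w-1)^2}6\le\frac{G(w)}3=\frac{G(u)}3\le\frac{(1-u)^2}6\le\frac{h(u)}{G'(u)} .$$
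So the derivative is again nonpositive, which proves (a).

For (c), homogeneity lets us take $\ell=1$ and $\lambda=\alpha$. Then $x-a\le\psi(\alpha,1)=x_\alpha-\alpha$, and hence $x\le x_\alpha$. If $b-x>b_\alpha-x_\alpha$, then also $b/x>b_\alpha/x_\alpha$, and (17) gives $bD(x\|b)>\alpha$, a contradiction. Adding the bounds on $x-a$ and $b-x$ completes the proof. ∎
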